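# Worst-case Accuracy of Two Three-term Recurrences for Conjugate Gradients under a Precision Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov space solvers that update both residual and iterate by three-term recurrences amplify their local rounding errors. For the conjugate gradient method on a symmetric positive definite matrix of condition number $\kappa$, the estimates of Gutknecht, Paige and Strakoš give a relative gap of $O(n^2\kappa^2\epsilon)$ between the true and recursive residuals after $n$ steps, where $\epsilon$ is the unit roundoff. Let $\tau$ be the relative stopping tolerance and $\ell=\ln(9\kappa/\tau)$. Suppose that matrix-vector products have normwise errors $O(\epsilon)$, and that $\kappa^2\ell^2$ times the error level of inner products is below a constant. We prove that the relative gap is then $O(\epsilon\kappa\ell)$, however the residual norms oscillate. For $\tau\le\epsilon$ the final relative error in the solution is $O(\epsilon\kappa\ell+\epsilon\kappa^{5/4})$. For tolerances below a constant multiple of $\kappa^{-2}$, explicit systems attain these orders in binary round-to-nearest arithmetic. The largest order of the gap already occurs with nonincreasing recursive residual norms.

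**Keywords.** Conjugate gradient method, three-term recurrence, residual gap, attainable accuracy, Hardy inequality, roundoff

## 1 Introduction

Let $Ax=b$ be a nonsingular system of order $N$. A Krylov space solver in three-term form starts from $x_0$, $r_0:=b-Ax_0$ and $\beta_{-1}:=0$, and computes for $j=0,1,\ldots$

$$r_{j+1}:=\big((Ar_j-\beta_{j-1}r_{j-1})-\alpha_jr_j\big)/\gamma_j,\qquad \gamma_j:=-(\alpha_j+\beta_{j-1}),\tag{1.1}$$

$$x_{j+1}:=-\big((r_j+\beta_{j-1}x_{j-1})+\alpha_jx_j\big)/\gamma_j.\tag{1.2}$$

For symmetric positive definite $A$, the conjugate gradient method (CG) [14] corresponds to

$$\rho_j:=r_j^Tr_j,\qquad \alpha_j:=r_j^T(Ar_j)/\rho_j,\qquad \beta_{j-1}:=\gamma_{j-1}(\rho_j/\rho_{j-1}).\tag{1.3}$$

In finite precision the attainable accuracy is limited by the *gap*

$$f_n\equiv b-Ax_n-r_n .$$

For implementations with coupled two-term recurrences, Greenbaum [9] showed that the gap is a plain sum of local errors. Gutknecht, Paige and Strakoš [10], see also [12], showed that in (1.1)–(1.2) each local error is multiplied by a sum of products of the quotients $\beta_{j-1}/\gamma_j$. For CG they bounded each product by $\kappa=\kappa(A)$ times a quotient of squared residual norms, and hence essentially by $\kappa^2$. Inserting their worst-case estimates in their formula gives $\|f_n\|=O(n^2\kappa^2\epsilon)\|A\|\max_j\|x_j\|$, to first order in $\epsilon$. They singled out oscillating residual norms as the danger. The behavior of the error $x-x_n$ was left open in [10].

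The Chebyshev iteration was examined in [11], and pipelined CG in [2, 4]. Later accounts of (1.1)–(1.3), such as [1, 2, 16], rest on [12]. We know of no published determination of the worst-case order of the gap, or of the error, for this algorithm.

Here we determine both under a condition on the precision. Let matrix-vector products and inner products have normwise relative errors at most $\mu\epsilon$ and $\nu\epsilon$, where $1\le\mu\le\nu$. Stop when $\|r_n\|\le\tau\|r_0\|$, and put $\ell=\ln(9\kappa/\tau)$. If $\nu\epsilon\kappa^2\ell^2$ is below an absolute constant, then throughout the run

$$\|A^{-s}f_n\|\le C\epsilon\,\big(\kappa\ell+\mu\kappa^{s+1/4}\big)\,\|A\|^{1-s}\,(\|x\|+\|x_0\|),\qquad 0\le s\le1,\tag{1.4}$$

with an absolute constant $C$ (Theorem 3). The cases $s=0,\frac12,1$ govern the residual, the $A$-norm of the error and the Euclidean error. No higher order terms are dropped, and the bound contains no computed quantity. For $\mu=\nu=1$ and $\tau$ below a constant multiple of $\kappa^{-2}$, each of the two terms is attained, up to a constant, by actual round-to-nearest errors (Theorem 4).

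The main step needs no condition on the precision, and applies whenever the $\beta_j$ and $\gamma_j$ are negative (Theorem 1). The weights of the local errors in the gap add up to the trace of the inverse of a tridiagonal matrix, and this trace obeys a logarithmic inequality.

## 2 Background theory

All norms are Euclidean, indices start at $0$, and $e_j$ is the $j$th coordinate vector.

### 2.1 The tridiagonal matrix and its inverse

Given numbers $\gamma_j$ and $\rho_j>0$ for $0\le j<n$, put $\hat\beta_{-1}=0$ and

$$\hat\beta_{j}\equiv\gamma_{j}\,\rho_{j+1}/\rho_{j},\qquad \hat\alpha_j\equiv-\gamma_j-\hat\beta_{j-1},\qquad t_j\equiv\gamma_j\sqrt{\rho_{j+1}/\rho_j}.\tag{2.1}$$

Let $T_n$ be the symmetric tridiagonal matrix of order $n$ with diagonal entries $\hat\alpha_j$ and off-diagonal entries $t_j$. Since $t_j^2=\gamma_j\hat\beta_j$, its successive pivots in Gaussian elimination are $-\gamma_0,-\gamma_1,\ldots$.

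For the rest of this section let all $\gamma_j$ be negative. Define

$$d_j\equiv-\rho_j/\gamma_j,\qquad E_j\equiv\sum_{k=j}^{n-1}d_k,\qquad w_j\equiv E_j/\rho_j,\qquad W_n\equiv\sum_{j=0}^{n-1}w_j .$$

The numbers $E_j$ and $w_j$ depend on $n$ and increase with it. In exact CG, $d_j$ is the decrease of the squared $A$-norm of the error in step $j$ [14].

Let $v_j=y_j/\sqrt{\rho_j}$ for $j<n$, and $y_n=0$. Comparing coefficients gives

$$v^TT_nv=\sum_{j=0}^{n-1}(y_j-y_{j+1})^2/d_j .\tag{2.2}$$

Thus $T_n=RG^TD^{-1}GR$, where $R=\mathrm{diag}(\sqrt{\rho_j})$, $D=\mathrm{diag}(d_j)$ and $(Gy)_j=y_j-y_{j+1}$. In particular $T_n$ is positive definite. The inverse of $G$ is the upper triangular matrix of ones, so

$$(T_n^{-1})_{ij}=\frac{E_{\max(i,j)}}{\sqrt{\rho_i\rho_j}},\qquad (T_n^{-1})_{jj}=w_j,\qquad (T_n^{-1})_{j0}=w_j\sqrt{\rho_j/\rho_0}.\tag{2.3}$$

### 2.2 A logarithmic bound on the trace

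Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme eigenvalues of $T_n$. By (2.3), $W_n=\operatorname{tr}T_n^{-1}$ and $1/\theta_{\max}\le w_j\le1/\theta_{\min}$. This gives $W_n\le n/\theta_{\min}$, but the factor $n$ can be replaced by a logarithm.

Insert $y_j=\sqrt{E_j}$ in (2.2). This choice imitates the square root, the classical extremal profile in Hardy's inequality. Then $\|v\|^2=W_n$, and since $d_j=E_j-E_{j+1}$ and $E_n=0$,

$$\theta_{\min}W_n\le\sum_{j=0}^{n-1}\frac{\sqrt{E_j}-\sqrt{E_{j+1}}}{\sqrt{E_j}+\sqrt{E_{j+1}}}
=1+\sum_{j=0}^{n-2}\tanh\Big(\frac14\ln\frac{E_j}{E_{j+1}}\Big)\le1+\frac14\ln\frac{E_0}{E_{n-1}} .$$

Now $E_0\le\rho_0/\theta_{\min}$ and $E_{n-1}\ge\rho_{n-1}/\theta_{\max}$. Therefore

$$W_n\le\frac1{\theta_{\min}}\Big[1+\frac14\ln\Big(\frac{\theta_{\max}}{\theta_{\min}}\,\frac{\rho_0}{\rho_{n-1}}\Big)\Big].\tag{2.4}$$

The constant $\frac14$ cannot be lowered. Take $\gamma_j=-1$ and $\rho_j=\sigma^{2j}$ with $0<\sigma<1$. Then (2.2) equals $\sum(v_j-\sigma v_{j+1})^2$ with $v_n=0$, so the spectrum lies in $[(1-\sigma)^2,(1+\sigma)^2]$. As $n\to\infty$ we have $W_n/n\to1/(1-\sigma^2)$, whence $\liminf\theta_{\min}W_n/n\ge(1-\sigma)/(1+\sigma)$. The bracket in (2.4), divided by $n$, tends to $\frac12\ln(1/\sigma)$. The quotient of these two expressions tends to $1$ as $\sigma\to1$.

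In exact CG, $W_n$ is the modulus of the derivative of the residual polynomial at zero. This quantity is central to the regularization theory of CG [13], and closely related exact-arithmetic estimates are given in [15, Section 4].

## 3 Local roundoff

From now on $r_j,x_j,\alpha_j,\beta_j,\gamma_j$ are computed quantities. Each scalar operation has relative error at most $\epsilon$, and there is no underflow or overflow. For the products formed during the run we assume

$$\|\mathrm{fl}(Av)-Av\|\le\mu\epsilon\|A\|\|v\|,\qquad|\mathrm{fl}(v^Ty)-v^Ty|\le\nu\epsilon\|v\|\|y\|,\tag{3.1}$$

with $1\le\mu\le\nu$ and $\nu\epsilon\le1/100$. For symmetric $A$ with at most $m$ nonzeros per row, the usual algorithms allow $\mu=2m^{3/2}$ and $\nu=\max(\mu,2N)$. We write $a\lesssim a'$ if $a\le Ca'$ with an absolute constant $C$.

We attach positive numbers $\rho_j$ to the run. For CG they are the values computed in (1.3). For another method whose computed $\beta_j$ and $\gamma_j$ are negative, we take $\rho_0=1$ and $\rho_{j+1}=\rho_j\beta_j/\gamma_j$. The quantities (2.1) are then defined exactly from the $\gamma_j$ and $\rho_j$. At most two roundings separate $\beta_{j-1}$ from $\hat\beta_{j-1}$, and $\gamma_j=-\mathrm{fl}(\alpha_j+\beta_{j-1})$. Hence

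$$|\beta_{j-1}-\hat\beta_{j-1}|\lesssim\epsilon|\hat\beta_{j-1}|,\qquad|\alpha_j-\hat\alpha_j|\lesssim\epsilon\big(|\alpha_j|+|\hat\beta_{j-1}|\big).\tag{3.2}$$

Define the local errors $g_j$ and $h_j$ by

$$\begin{aligned}\gamma_jr_{j+1}&=Ar_j-\hat\alpha_jr_j-\hat\beta_{j-1}r_{j-1}+g_j,\\ \gamma_jx_{j+1}&=-(r_j+\hat\alpha_jx_j+\hat\beta_{j-1}x_{j-1}+h_j).\end{aligned}\tag{3.3}$$

Apart from the product with $A$, each term of (1.1)–(1.2) passes through at most four roundings. Together with (3.2) this gives

$$\begin{aligned}\|g_j\|&\lesssim\epsilon\big[\mu\|A\|\|r_j\|+(|\alpha_j|+|\hat\beta_{j-1}|)\|r_j\|+|\hat\beta_{j-1}|\|r_{j-1}\|\big],\\ \|h_j\|&\lesssim\epsilon\big[\|r_j\|+(|\alpha_j|+|\hat\beta_{j-1}|)\|x_j\|+|\hat\beta_{j-1}|\|x_{j-1}\|\big].\end{aligned}\tag{3.4}$$

Finally, with $X\equiv\|x\|+\|x_0\|$, the initial residual satisfies

$$\|f_0\|\lesssim\mu\epsilon\|A\|X,\qquad\|r_0\|\lesssim\|A\|X.\tag{3.5}$$

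## 4 The gap between the recursive and true residuals

Suppose $\gamma_0,\ldots,\gamma_{n-1}<0$. Substitute $\hat\alpha_j=-\gamma_j-\hat\beta_{j-1}$ in (3.3) and divide by $-\rho_j$. This yields

$$\frac{x_{j+1}-x_j}{d_j}-\frac{x_j-x_{j-1}}{d_{j-1}}=\frac{r_j+h_j}{\rho_j},\qquad
\frac{r_{j+1}-r_j}{d_j}-\frac{r_j-r_{j-1}}{d_{j-1}}=-\frac{Ar_j+g_j}{\rho_j},$$

where the subtracted quotients are absent for $j=0$. Sum over $j\le k$, multiply by $d_k$, and sum over $k<n$:

$$x_n=x_0+\sum_{j<n}w_j(r_j+h_j),\qquad r_n=r_0-\sum_{j<n}w_j(Ar_j+g_j).\tag{4.1}$$

The terms $Ar_j$ cancel in $b-Ax_n-r_n$. With Section 2 we have proved the following.

**Theorem 1.** *Let $n\ge1$ steps of (1.1)–(1.2) be performed, with negative computed coefficients $\gamma_0,\ldots,\gamma_{n-1}$ and $\beta_0,\ldots,\beta_{n-2}$. Then*

$$f_n=f_0+\sum_{j<n}(T_n^{-1})_{jj}\,(g_j-Ah_j),\tag{4.2}$$

*and*

$$\|f_n\|\le\|f_0\|+\frac1{\theta_{\min}}\Big[1+\frac14\ln\Big(\frac{\theta_{\max}}{\theta_{\min}}\,\frac{\rho_0}{\rho_{n-1}}\Big)\Big]\max_{j<n}\|g_j-Ah_j\|.\tag{4.3}$$

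Identity (4.2) is a rearrangement of the gap formula of [10, 12]. The gain comes from recognizing the weights as diagonal entries of $T_n^{-1}$ and estimating them together. The products considered there are, with our coefficients, $\prod_{i=j+1}^k\hat\beta_{i-1}/\gamma_i=d_k/d_j$. Even their sum over $k\ge j$, which is $|\gamma_j|w_j$, is at most $\theta_{\max}/\theta_{\min}$. The further summation over $j$ costs only a logarithm.

To obtain an a priori result for CG, we must locate the spectrum of $T_n$ and bound the iterates. We must also estimate the contribution of the $g_j$ more closely.

## 5 The perturbed residual recurrence

Let $A$ be symmetric positive definite with smallest eigenvalue $\lambda$. Let $Q=[q_0,\ldots,q_{n-1}]$ have columns of norm one, not necessarily orthogonal. Let $T$ be symmetric tridiagonal, and assume

$$\|Aq_j-QTe_j\|\le\delta\ \ (j\le n-2),\qquad|q_j^TAq_j-T_{jj}|\le\delta\ \ (j\le n-1),\qquad n^2\delta\le\lambda/50.\tag{5.1}$$

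Then $AQ=QT+ve_{n-1}^T+F$ for some vector $v$, where the last column of $F$ is zero and $\|F\|\le\sqrt n\,\delta$.

Enclosures for the spectrum of $T$ are due to Paige [17]. We need one under exactly the hypotheses (5.1), so we include a short derivation. It uses the nilpotent contraction of Paige [18], summed over its powers as in Chen [3].

### 5.1 The spectrum

Put $c_j=T_{j,j+1}\,q_j^Tq_{j+1}$ and $c_{-1}=0$. For $j\le n-2$ we have $q_j^TAq_j=T_{jj}+c_{j-1}+c_j+q_j^TFe_j$. Hence $|c_{j-1}+c_j|\le2\delta$, and so $|c_{j-1}|\le2j\delta$ for $j\le n-1$.

Let $U$ be the strictly upper triangular part of $Q^TQ$, and let $K=\frac12I+U$, so that $K+K^T=Q^TQ$. Consider the symmetric matrix

$$\Delta\equiv Q^TAQ-K^TT-TK=Q^TAQ-T-U^TT-TU.$$

For $i<j$ we have $(U^TT)_{ij}=0$ and $(Aq_i)^Tq_j=(T+TU)_{ij}+(Fe_i)^Tq_j$. Thus $|\Delta_{ij}|\le\delta$. On the diagonal, $\Delta_{jj}=q_j^TAq_j-T_{jj}-2c_{j-1}$, so $|\Delta_{jj}|\le(4j+1)\delta$. Taking row sums gives $\|\Delta\|\le5n\delta$. Moreover, for every real $z$,

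$$Q^T(A-zI)Q=K^T(T-zI)+(T-zI)K+\Delta.\tag{5.2}$$

Put $M=(I+U)^{-1}$ and $S=I-M$. Then $S^n=0$ and $KM=I-\frac12M$. Consequently every symmetric $Y$ satisfies

$$M^T(K^TY+YK)M=Y-S^TYS.$$

The choice $Y=I$ shows that $\|S\|\le1$, so $\|M\|\le2$. For $Y=T-\lambda I$ and for $Y=\|A\|I-T$, (5.2) now gives $Y-S^TYS\succeq-20n\delta I$. Multiply by $(S^k)^T$ on the left and $S^k$ on the right, and sum over $k<n$. The sum telescopes to $Y\succeq-20n^2\delta I$. By (5.1),

$$\operatorname{spec}T\subset[\lambda/2,\,2\|A\|].\tag{5.3}$$

### 5.2 The projected solution

For $z$ near $0$ put

$$\xi(z)=(T-zI)^{-1}e_0,\qquad u(z)=q_0-(A-zI)Q\xi(z)=-\xi_{n-1}(z)\,v-F\xi(z).$$

Since $e_0^TK=q_0^TQ-\frac12e_0^T$, (5.2) gives

$$(Q\xi)^T(A-zI)Q\xi=2q_0^TQ\xi-\xi_0+\xi^T\Delta\xi .$$

Expanding $u^T(A-zI)^{-1}u$, we obtain

$$q_0^T(A-zI)^{-1}q_0=u^T(A-zI)^{-1}u+\xi_0-\xi^T\Delta\xi.\tag{5.4}$$

This is a perturbed Gauss quadrature identity; compare [8, 21].

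We differentiate (5.4) at $z=0$. Let $W=\operatorname{tr}T^{-1}$. We have $\xi'=T^{-1}\xi$ and $\xi_0'=\|\xi\|^2$. As $T$ is tridiagonal, $\xi_{n-1}(z)$ is a constant divided by $\det(T-zI)$, so $\xi_{n-1}'=W\xi_{n-1}$. Hence $u'=Wu+F(WI-T^{-1})\xi$. With $a=A^{-1}u=A^{-1}q_0-Q\xi$, the result is

$$\|A^{-1}q_0\|^2=\|a\|^2+\|\xi\|^2+2Wa^TAa+2a^TF(WI-T^{-1})\xi-2\xi^T\Delta T^{-1}\xi .$$

The third term on the right is nonnegative. By (5.3), $\|T^{-1}\|\le2/\lambda$ and $\|WI-T^{-1}\|\le W\le2n/\lambda$. The last two terms therefore have total modulus at most

$$(2n^{3/2}+20n)\,\frac\delta\lambda\,\big(\|a\|^2+\|\xi\|^2\big)\le\frac12\big(\|a\|^2+\|\xi\|^2\big).$$

We record the outcome.

**Lemma 2.** *Under (5.1), the inclusion (5.3) holds, and $\xi=T^{-1}e_0$ satisfies*

$$\|A^{-1}q_0-Q\xi\|^2+\|\xi\|^2\le2\|A^{-1}q_0\|^2.\tag{5.5}$$

## 6 The conjugate gradient method

Consider (1.1)–(1.3) with $A$ symmetric positive definite, $\kappa=\|A\|/\lambda$ and $r_0\ne0$. Fix $0<\tau<1$, and let $n_\tau$ be the first index with $\|r_n\|\le\tau\|r_0\|$. Put

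$$\ell\equiv\ln(9\kappa/\tau)>2,\qquad n_*\equiv1+\lceil\sqrt\kappa\,\ell\rceil\le2\sqrt\kappa\,\ell .$$

We assume

$$\nu\epsilon\kappa^2\ell^2\le c_0,\tag{6.1}$$

where $c_0$ is a sufficiently small absolute constant. For $r_j\neq0$ let $q_j=r_j/\|r_j\|$. From (3.1),

$$\big|\rho_j-\|r_j\|^2\big|\le\nu\epsilon\|r_j\|^2,\qquad|\alpha_j-q_j^TAq_j|\lesssim\nu\epsilon\|A\|,\qquad|\alpha_j|\le2\|A\|.\tag{6.2}$$

### 6.1 The coefficients

We prove by induction the following claim, in which $C_1$ is an absolute constant.

*If $n\le n_*$ and $r_0,\ldots,r_{n-1}$ are nonzero, then $\gamma_0,\ldots,\gamma_{n-1}<0$, and $T_n$ satisfies (5.1) with $\delta=C_1\nu\epsilon\|A\|$.*

The constants implied in the induction step will not depend on $C_1$. We may therefore choose $C_1$ larger than all of them, and then $c_0\le1/(200C_1)$, which ensures $n_*^2\delta\le\lambda/50$.

For $n=1$ we have $\hat\alpha_0=\alpha_0=-\gamma_0$, and the claim follows from (6.2) and (5.3).

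Suppose it holds for $n$. By (5.3), for $j<n$ we have $|\hat\beta_{j-1}|\le\hat\alpha_j\le2\|A\|$ and $|t_{j-1}|\le2\|A\|$, where $t_{-1}=0$. By (2.1) and (6.2), also $|\hat\beta_{j-1}|\|r_{j-1}\|\lesssim|t_{j-1}|\|r_j\|$. Thus (3.4) becomes

$$\|g_j\|\lesssim\mu\epsilon\|A\|\|r_j\|,\qquad\|h_j\|\lesssim\epsilon\big(\|r_j\|+\|A\|\|x_j\|+\|A\|\|x_{j-1}\|\big)\qquad(j<n).\tag{6.3}$$

Now let $n<n_*$ and $r_n\neq0$. The first equation of (3.3) gives $|\gamma_{n-1}|\|r_n\|\lesssim\|A\|\|r_{n-1}\|$, so $|t_{n-1}|\lesssim\|A\|$. Divide that equation by $\|r_j\|$, and use (3.2) and (6.2). For $j<n$ we get

$$\|Aq_j-t_{j-1}q_{j-1}-\hat\alpha_jq_j-t_jq_{j+1}\|\lesssim\nu\epsilon\|A\|,\qquad|q_j^TAq_j-\hat\alpha_j|\lesssim\nu\epsilon\|A\|.$$

It remains to treat $\hat\alpha_n$, which requires a bound on $\hat\beta_{n-1}$. Replace the last diagonal entry of $T_{n+1}$ by $\alpha_n$. The modified matrix satisfies (5.1), and so is positive definite. Its last pivot $\alpha_n+\hat\beta_{n-1}$ is therefore positive, whence $|\hat\beta_{n-1}|\le2\|A\|$.

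Now (3.2) gives $|\hat\alpha_n-\alpha_n|\lesssim\epsilon\|A\|$, so $T_{n+1}$ itself satisfies (5.1). Its last pivot $-\gamma_n$ is then positive. This completes the induction.

### 6.2 The recursive residuals

Let $n$ be as in the claim, and let $\xi=T_n^{-1}e_0$. Its entries are positive by (2.3). They decay by the standard polynomial argument for inverses of band matrices [5].

Let $p_k$ be the Chebyshev polynomial of degree $k$ for $[\lambda/2,2\|A\|]$, scaled so that $p_k(0)=1$. On that interval $|p_k|\le2e^{-k/\sqrt\kappa}$. The vector $\xi-p_k(T_n)\xi$ is a polynomial of degree less than $k$ in $T_n$ applied to $e_0$, so its entries with index at least $k$ vanish. Hence

$$\Big(\sum_{j\ge k}\xi_j^2\Big)^{1/2}\le2e^{-k/\sqrt\kappa}\|\xi\|.\tag{6.4}$$

Applying the Cauchy–Schwarz inequality on consecutive blocks of $\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$ indices gives

$$\sum_j\xi_j\le\sqrt2\,\kappa^{1/4}\sum_{i\ge0}2e^{-i}\|\xi\|\le5\kappa^{1/4}\|\xi\|.\tag{6.5}$$

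Next, (2.3), (5.3) and (6.4) give

$$\sqrt{\rho_{n-1}/\rho_0}=\xi_{n-1}/w_{n-1}\le8\kappa\,e^{-(n-1)/\sqrt\kappa}.$$

For $n=n_*$ the right side is at most $8\tau/9$. In view of (6.2), the stopping test is therefore met at some index $n_\tau\le n_*-1$.

For $1\le n\le n_\tau$ we have $\rho_0/\rho_{n-1}\le2/\tau^2$. Thus (2.4) yields

$$W_n\le\frac2\lambda\Big[1+\frac14\ln\frac{8\kappa}{\tau^2}\Big]\le\frac{2\ell}\lambda.\tag{6.6}$$

### 6.3 The iterates and the gap

Let $1\le n\le n_\tau$. By (3.5) and (6.1), $\|A^{-1}r_0\|=\|x-x_0-A^{-1}f_0\|\le2X$. So (5.5) gives

$$\|r_0\|\|\xi\|\le3X,\qquad\|r_0\|\|Q\xi\|\le5X.$$

By (2.3) and (6.2), $w_jr_j=\|r_0\|\,\xi_jq_j\,(1+O(\nu\epsilon))$. Using (6.5), (6.1) and (6.3), we obtain in turn

$$\sum_{j<n}w_j\|r_j\|\lesssim\kappa^{1/4}X,\qquad\Big\|\sum_{j<n}w_jr_j\Big\|\le6X,\qquad\sum_{j<n}w_j\|g_j\|\lesssim\mu\epsilon\kappa^{1/4}\|A\|X.\tag{6.7}$$

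The second equation of (4.1) now shows that $\|r_n\|\lesssim\|A\|X$ for every $n\le n_\tau$.

Suppose that $\|x_j\|\le8X$ for $j<n$, as is true for $n=1$. Then $\|h_j\|\lesssim\epsilon\|A\|X$ by (6.3), and (6.6) gives

$$\sum_{j<n}w_j\|h_j\|\lesssim\epsilon\kappa\ell X.\tag{6.8}$$

By (6.1) this sum is at most $X$. The first equation of (4.1) then gives $\|x_n\|\le X+6X+X$. By induction, (6.8) holds for all $n\le n_\tau$.

Finally, for $0\le s\le1$, (4.2) implies

$$\|A^{-s}f_n\|\le\lambda^{-s}\Big(\|f_0\|+\sum_{j<n}w_j\|g_j\|\Big)+\|A\|^{1-s}\sum_{j<n}w_j\|h_j\|.$$

We insert (3.5), (6.7) and (6.8), and note that $\|A^{-s}r_{n_\tau}\|\lesssim\tau\kappa^s\|A\|^{1-s}X$. This proves our main result.

**Theorem 3.** *There are absolute constants $c_0,C>0$ with the following property. Let $A$ be symmetric positive definite, $r_0\ne0$ and $0<\tau<1$. Run (1.1)–(1.3) in the arithmetic of Section 3, and assume (6.1). Then the algorithm reaches $\|r_n\|\le\tau\|r_0\|$ without breakdown after $n_\tau\le\lceil\sqrt\kappa\,\ell\rceil$ steps. For all $n\le n_\tau$ and $0\le s\le1$,*

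$$\|x_n\|\le8X,\qquad\|A^{-s}f_n\|\le C\epsilon\big(\kappa\ell+\mu\kappa^{s+1/4}\big)\|A\|^{1-s}X.$$

*If also $\tau\le\epsilon$, then at $n=n_\tau$*

$$\|b-Ax_n\|\le C\epsilon\big(\kappa\ell+\mu\kappa^{1/4}\big)\|A\|X,\qquad\|x-x_n\|\le C\epsilon\big(\kappa\ell+\mu\kappa^{5/4}\big)X .$$

## 7 Examples in binary arithmetic

We now show that both terms are needed. The arithmetic is binary, with $\epsilon=2^{-p}$, rounding to nearest with ties to even, and no exponent limits. The spacing of machine numbers in $[1,2)$ is thus $2\epsilon$. Each operation is rounded separately, the parentheses in (1.1)–(1.3) are respected, and sums are accumulated in increasing order of the index.

Fix a power of two $L\ge32$ and a tolerance $\tau$ with

$$0<\tau\le L^{-4},\qquad\epsilon L^4\log_2(1/\tau)\le1/8.\tag{7.1}$$

In both examples $x_0=0$. Building a matrix from prescribed CG coefficients goes back to [14] and is used in [10]. Exact Lanczos computations on tridiagonal matrices are studied in [19], and other exactly traced rounding examples appear in [20].

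### 7.1 Errors in the recurrence for the iterates

**The system.** Let $B=\lceil\log_2(1/(\tau L^2))\rceil$ and $N=BL+1$. Then $\frac12\log_2(1/\tau)\le B\le\log_2(1/\tau)$, so $\epsilon BL^4\le1/8$. Divide the indices $1,\ldots,N-1$ into $B$ consecutive blocks of length $L$. Put $\sigma_0=1$, $a_0=3/4$, and for $j\ge1$

$$\sigma_j=L^{-2}\,2^{-\lfloor(j-1)/L\rfloor},\qquad a_j=\begin{cases}1+4\epsilon,&j\text{ odd},\\1,&j\text{ even}.\end{cases}$$

Let $A$ be the matrix $T_N$ of Section 2 for $\gamma_j=-a_j$ and $\rho_j=\sigma_j^2$, and let $b=e_0$.

The diagonal entries of $A$ take the values $\frac34$, $1+4\epsilon+\frac34L^{-4}$, $\frac54+4\epsilon$ and $2+4\epsilon$. These and the off-diagonal entries are machine numbers, and the $\sigma_j$ are powers of two. By induction, every operation in (1.1) and (1.3) is exact. The prescribed coefficients are reproduced, $r_j=\sigma_je_j$ for $j<N$, and $r_N=0$. Since $\sigma_{N-1}>\tau$, we have $n_\tau=N$.

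**Its size and conditioning.** Summing geometric series gives, for $1\le n\le N$,

$$\tfrac43\le w_0\le\tfrac43(1+L^{-3}),\qquad w_j\le\tfrac43L\quad(j\ge1).\tag{7.2}$$

For $n=N$, if $j$ is the $k$th index from the end of its block, then $w_j\ge k/(1+4\epsilon)$.

By (2.3) and (7.2), every row sum of the positive matrix $A^{-1}$ is at most $5L^2$. Its Rayleigh quotient at the indicator vector of the first block is at least $\sum_{i,k=1}^L\min(i,k)/(L(1+4\epsilon))\ge L^2/4$. Also $2\le\|A\|\le5$. Hence $L^2/2\le\kappa\le25L^2$.

The solution has entries $w_j\sigma_j$. Thus $\|x\|^2\le1.34^2+64/(27L)$, and $\|x\|\le3/2$.

**The rounding errors.** We follow $z_j=e_0^Tx_j$. With $\eta_j=e_0^Th_j$, (4.1) reads

$$z_n=w_0+\sum_{j<n}w_j\eta_j.\tag{7.3}$$

We have $z_0=0$, $z_1=\mathrm{fl}(4/3)$ and $|\eta_0|\le\epsilon$. Suppose $z_1,\ldots,z_j\in[1.32,1.35]$.

If $j$ is the first index of a block, the computation of $z_{j+1}$ involves at most four roundings. All concern numbers of modulus below $2$, so $|\eta_j|\le5\epsilon$.

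Otherwise $\alpha_j=2(1+2\epsilon)$, $\beta_{j-1}=-a_{j-1}$ and $\{a_{j-1},a_j\}=\{1,1+4\epsilon\}$. For every machine number $z\in[1.26,1.49]$,

$$\mathrm{fl}\big((1+2\epsilon)z\big)=z+2\epsilon,\qquad\mathrm{fl}\big((1+4\epsilon)z\big)=z+6\epsilon,\qquad\mathrm{fl}\big(z/(1+4\epsilon)\big)=z-6\epsilon.$$

Indeed, the integer nearest to $z$ is $1$, and the integer nearest to $2z$ or $2z/(1+4\epsilon)$ is $3$. The subtraction in the numerator of (1.2) is exact, since its result is a multiple of $2\epsilon$ in $[1.28,1.39]$. For either parity of $j$ we find

$$z_{j+1}=2z_j-z_{j-1}-2\epsilon .$$

Since $\eta_j=a_j(z_{j+1}-z_j)-a_{j-1}(z_j-z_{j-1})$ and both increments have modulus at most $0.05$, it follows that $-2.2\epsilon\le\eta_j\le-1.8\epsilon$.

In all cases $|\eta_j|\le5\epsilon$. Then (7.2) and (7.3) give $|z_{j+1}-\frac43|\le2L^{-3}+10\epsilon BL^2<0.01$. This closes the induction.

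**The gap.** Separating index $0$ and the first indices of the blocks from the rest, we get

$$e_0^T(x-x_N)=-\sum_{j<N}w_j\eta_j\ge\frac{1.8\,\epsilon BL(L-1)}{2(1+4\epsilon)}-5\epsilon\Big(2+\frac43BL\Big)\ge0.6\,\epsilon BL^2 .$$

The left side equals $e_0^TA^{-1}f_N=x^Tf_N$, so $\|f_N\|\ge0.4\,\epsilon BL^2$. Moreover $\ell\le2\ln(1/\tau)\le3B$. With the bounds on $\kappa$, $\|A\|$ and $\|x\|$, this gives

$$\|A^{-s}f_N\|\ge\|A\|^{-s}\|f_N\|\ge\frac1{1500}\,\epsilon\kappa\ell\,\|A\|^{1-s}\|x\|.\tag{7.4}$$

### 7.2 Errors in the recurrence for the residuals

**The system.** Now let $N=L$ and $n=N-1$. Let $H=[u_0,\ldots,u_{N-1}]$ be the Sylvester–Hadamard matrix. It is symmetric with entries $\pm1$, and $H^2=NI$, $H_{0j}=1$, $H_{1j}=(-1)^j$.

Let $T_n$ correspond to $\rho_j=N$, $\gamma_0=\cdots=\gamma_{n-2}=-1$ and $\gamma_{n-1}=-1/N$. Its diagonal is $(1,2,\ldots,2,1+1/N)$, its off-diagonal entries are $-1$, and $w_j=N+n-1-j\in[N,2N]$. With $\zeta=\epsilon/4$, define

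$$J=\mathrm{diag}(N^{-2},T_n),\qquad A_0=HJH/N,\qquad A=A_0+\zeta(u_0e_0^T+e_0u_0^T),\qquad b=u_1 .$$

For $0\le j<n$ we have

$$Au_{j+1}=A_0u_{j+1}+\zeta u_0,\qquad A_0u_{j+1}=\hat\alpha_ju_{j+1}-u_j-u_{j+2}.\tag{7.5}$$

In the second formula, $u_j$ is omitted for $j=0$ and $u_{j+2}$ for $j=n-1$.

We have $\|T_n^{-1}\|\le W_n\le2N^2$ and $\|A-A_0\|\le2\zeta\sqrt N\le1/(4N^2)$. So $A$ is positive definite, $\|A^{-1}\|\le4N^2$ and $\|A\|\le5$. The Rayleigh quotients of $A$ at $u_2$ and $u_0$ are $2$ and $N^{-2}+2\zeta\le2N^{-2}$. Hence $N^2\le\kappa\le20N^2$.

**Two facts about rounding.** Call $y$ *short* if it is an integer multiple of $N^{-3}$ and $|y|\le8N$. By (7.1), short numbers are machine numbers and multiples of $4\zeta$.

1. If $y$ is short, then $\mathrm{fl}(y+\zeta)\in\{y,y+\zeta\}$. For if $y+\zeta$ is not representable, the local spacing is at least $2\zeta$, and a tie is resolved in favor of $y$.
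2. If $y$ is short and $|y|\ge1$, a perturbation of modulus at most $\zeta$ is rounded away. If $|y|\ge2$, the same holds for modulus at most $2\zeta$.

The entries of $A_0$ are short. So are all signed partial sums along a row, which have modulus at most $4\sqrt N$.

Since $Ju_0=N^{-2}e_0+N^{-1}e_{N-1}$, the entries in row and column $0$ of $A_0$ have modulus at most $2N^{-2}$. Row $0$ of $A$ thus consists of multiples of $\zeta$ whose moduli sum to at most $1/4$. All multiples of $\zeta$ up to that size are machine numbers. So $A$ is representable, and entry $0$ of $Au_{j+1}$ is computed exactly. Applying fact 1 to the other rows, we obtain

$$\mathrm{fl}(Au_{j+1})-A_0u_{j+1}\in\{0,\zeta\}^N.\tag{7.6}$$

**The run.** We claim that $r_j=u_{j+1}$ for $j<n$, that $r_n=0$, and that the prescribed coefficients are reproduced. Suppose this is so up to $r_j$.

By (7.5), the terms of the inner product $u_{j+1}^T(A_0u_{j+1})$ are nonnegative, and the term with index $1$ is at least $2$. By fact 2, each addition removes the perturbations (7.6). Thus $\alpha_j=\hat\alpha_j$, and $\rho_j$, $\beta_{j-1}$, $\gamma_j$ are exact as well.

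In (1.1), the first nontrivial subtraction has an unperturbed result whose entries all have modulus at least $1$. Hence it too removes the perturbations. The remaining operations are exact, which proves the claim.

The error in each matrix-vector product has norm at most $\zeta\sqrt N$, and that in each inner product is at most $\zeta N$. So (3.1) holds with $\mu=\nu=1$.

All intermediate results in (1.2) are multiples of $1/N$ of modulus at most $2N^2$. The iterates are therefore computed exactly, and

$$x_n=\sum_{j<n}w_ju_{j+1}=A_0^{-1}b,\qquad f_n=-(A-A_0)x_n=-\zeta W_nu_0 .$$

**The gap.** Here $N(N-1)\le W_n\le2N^2$ and $\|x_n\|\le2N^2$. Hence $\|x\|\le\|x_n\|+\|A^{-1}\|\|f_n\|\le3N^2$. Jensen's inequality gives $\|A^{-s}u_0\|\ge\sqrt N\,(2N^{-2})^{-s}$. Therefore

$$\|A^{-s}f_n\|\ge\frac\epsilon9\,N^{2s+5/2}\ge\frac\epsilon{27}\,N^{2s+1/2}\|x\|.\tag{7.7}$$

Since $\kappa\le20N^2$ and $2\le\|A\|\le5$ in this example, (7.4) and (7.7) prove the following.

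**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $L\ge32$ be a power of two, and assume (7.1). In the arithmetic of this section there are two representable symmetric positive definite systems with $L^2/2\le\kappa\le25L^2$ for which (1.1)–(1.3), started from $x_0=0$, behaves as follows. The run satisfies (3.1) with $\mu=\nu=1$, the norms $\|r_j\|$ never increase, and $r_n=0$ at $n=n_\tau$. For all $0\le s\le1$,*

$$\frac{\|A^{-s}(b-Ax_n)\|}{\|A\|^{1-s}\|x\|}\ \ge\ \begin{cases}c\,\epsilon\kappa\ell&\text{for the first system, which is tridiagonal},\\ c\,\epsilon\kappa^{s+1/4}&\text{for the second system}.\end{cases}$$

For these systems, (6.1) with a small enough $c_0$ implies the second condition in (7.1). Hence for $\mu=\nu=1$ and $\tau\le L^{-4}$, the order of (1.4) is optimal for each $s$, at every precision allowed by Theorem 3.

## 8 Conclusions

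Assume (6.1), matrix-vector products with $\mu=O(1)$, and a tolerance below a constant multiple of $\kappa^{-2}$. Then the worst relative gap of CG with two three-term recurrences has the order $\epsilon\kappa\ln(1/\tau)$. This replaces the estimate $O(n^2\kappa^2\epsilon)$.

The new order still exceeds by a factor $\sqrt\kappa$ Greenbaum's bound $O(n\epsilon)$ for coupled two-term recurrences, evaluated at $n\approx\sqrt\kappa\,\ell$. Oscillating residual norms can enlarge individual weights in (4.2). By Section 7.1, however, they are not needed to reach the worst order.

The two recurrences do different damage. Under (6.1), rounding in (1.2) changes the iterate by only $O(\epsilon\kappa\ell)X$. This is within a logarithm of the error bound for a backward stable method, although it can enlarge the residual greatly. It is consistent with the observation in [10] that the implementations differed much in their residuals and little in their errors. Rounding in (1.1) has a small effect on the residual, but on its own it can produce a relative error of order $\epsilon\kappa^{5/4}$. Our example for this is dense and has order comparable to $\sqrt\kappa$.

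We do not claim that (6.1) is necessary, or that the dependence on $\mu$ is optimal. When (6.1) fails, Theorem 1 still applies as long as the computed $\beta_j$ and $\gamma_j$ are negative, and its amplification factor can be evaluated from these coefficients.
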